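# Universal computation by colliding impulse trains in the FitzHugh model with cross-diffusion, for an open set of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The FitzHugh model with cross-diffusion was proposed as a tool for separating normal propagation of nerve impulses from propagation failure. Its fast and slow traveling waves are divided by a critical speed, at which the wave system degenerates.

We prove that collisions of impulses moving at this speed can simulate any Turing machine. The result holds on the whole line, with constant coefficients and no self-diffusion, for slow recovery and an applied current in a narrow interval. The program and the input are encoded in smooth initial data, which are assembled from six fixed profiles and are periodic outside a bounded interval. The computation remains correct for all time under uniformly small perturbations of the data and under a small persistent current. Consequently, for such data no algorithm can decide whether all impulses of a given periodic train are conducted, or whether the recovery variable ever exceeds a fixed level.

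AMS classification scheme numbers: 35L71, 92C20, 68Q04, 03D35

## 1. Introduction

A nerve impulse leaves the membrane refractory, so that the fate of an impulse depends on those which passed before it. Hodgkin and Huxley (1952) described this process with four variables, and FitzHugh (1961) reduced them to a potential $P$ and a recovery variable $Q$. In the spatial model of Nagumo et al. (1962) the potential diffuses along the axon. In this classical picture the axon transmits signals, and their processing is left to synapses and branch points.

Berezovskaya, Camacho, Wirkus and Karev (2005) supposed instead that propagation is caused by cross-diffusion:

$$\varepsilon P_t=-P^3+P-Q+DQ_{xx}+I(x,t),\qquad Q_t=k_1P-Q-k_2. \tag{1}$$

Their model has $I=0$; we include $I$ as a small disturbance. They described its fast and slow traveling waves, whose speeds lie above and below

$$C_*=\sqrt{Dk_1/\varepsilon},$$

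and left the critical case aside. Their aim was to find the conditions under which impulses propagate normally and those under which propagation fails.

In this work we show that, for trains of impulses, this problem has no algorithmic solution. For an open set of parameters, two trains which run against each other at the speed $C_*$ form a universal computer.

The question whether wave collisions in a homogeneous one-dimensional medium can be universal was studied by Jakubowski, Steiglitz and Squier (1996); see also Adamatzky (2002). Steiglitz (2000) built a universal computer from Manakov solitons, using beams switched from outside. Cook (2004) proved the universality of the cellular automaton Rule 110 with eventually periodic data, and we use his cyclic tag systems and the same notion of universality. For differential equations, universality has been obtained by designing a potential (Tao 2017), a Riemannian metric (Cardona et al. 2021) or a reaction law. In the closest result of the last kind, Cotler and Rubinfien (2026) construct a robustly universal reaction-diffusion system whose program and input are spatially homogeneous concentrations. Here the equation is given in advance, has two components and one cubic term, and computes through its waves. We know of no earlier proof of universality for such an excitable medium.

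Several ingredients have antecedents. The coupling in (1) also occurs in a model of elastic friction (Cartwright et al. 1997). Jumps in semilinear hyperbolic systems obey ordinary differential equations along characteristics (Rauch and Reed 1981), and stable sawtooth waves occur in wave equations of van der Pol type (Lardner and Nicklason 1981). Impulses which pass through each other, and collisions whose outcome depends on the widths of the impulses, were observed numerically in other cross-diffusion models (Tsyganov and Biktashev 2004; Biktashev and Tsyganov 2005).

Section 2 reduces the model to a wave equation. Section 3 states the theorems and describes the collision rule behind them. Section 4 discusses their scope. All proofs are given in the Appendix.

## 2. The cross-diffusion model as a wave equation

Fix $k_1>0$ and put

$$P_*=-2\sqrt{(1-\varepsilon)/3},\qquad k_*=P_*^3+(k_1-1)P_*.$$

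We consider arbitrary $D>0$ and parameters $\varepsilon>0$, $k_2$ such that

$$M\varepsilon^2\le k_2-k_*\le \varepsilon/M, \tag{2}$$

where $M$ is a large constant. For every $\varepsilon<M^{-2}$ this is an interval of values of $k_2$, the parameter which represents the applied current.

For large $M$ the model with $I=0$ has a unique rest state $(P_0,Q_0)$, given by $P_0^3+(k_1-1)P_0=k_2$ and $Q_0=P_0-P_0^3$. Define $\eta>0$ by $P_0=P_*/\sqrt{1+3\eta^2}$, and set

$$b=-\tfrac32P_0,\quad \kappa=\frac{b^2}{k_1-\varepsilon},\quad \delta=\frac{\varepsilon(k_1-\varepsilon)}{b^4},\quad \nu=(1+\kappa)\delta,\quad \lambda=(1+\kappa)\eta^2 .$$

Then $\kappa\le 4/k_1$, the number $\nu$ is of order $\varepsilon$, and $\eta^2$ is of order $k_2-k_*$. Condition (2) therefore gives

$$\eta\to0,\qquad \eta^2/\nu\to0,\qquad \nu/\eta\to0\qquad\text{as }M\to\infty. \tag{3}$$

Measure time in units of $\varepsilon/b^2$ and length in units of $C_*\varepsilon/b^2$, and write

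$$P=P_0+by,\qquad Q=Q_0+(k_1\varepsilon/b)\,\phi,\qquad z=\nu\phi/\lambda .$$

We call $z$ the *load*; it is the rescaled recovery variable. Substitution shows that (1) is equivalent to

$$\phi_{tt}-\phi_{xx}=F:=g(y)-\eta^2z+I/b^3,\qquad y=\phi_t+\kappa\eta^2z, \tag{4}$$

where

$$g(y)=y\big(\eta^2-(y-1)^2\big).$$

Thus $k_*$ is the value of $k_2$ at which the two positive zeros of $g$ merge. In the variables $u=t-x$, $v=t+x$, with $r=\phi_u$ and $l=\phi_v$, equation (4) reads

$$4r_v=4l_u=F,\qquad y=r+l+\kappa\eta^2z. \tag{5}$$

A solution is a $C^1$ function $\phi$ which satisfies (5), with $\phi,r,l$ bounded on bounded time intervals. If $I$ and the initial values of $P,Q,Q_x$ are bounded and continuous, Picard iteration along characteristics gives a unique solution on a time interval depending only on their bounds. It is smooth if the data and $I$ are smooth.

## 3. Computation by impulse trains

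### 3.1. *Cyclic tag systems*

A cyclic tag system (Cook 2004) has a *program*, which is a list $\alpha_0,\dots,\alpha_{p-1}$ of possibly empty binary words, and a nonempty binary *input* $w$. At step $n=0,1,\dots$ the first symbol $a_n$ of the current word is deleted. If $a_n=1$, the word $\alpha_{n\bmod p}$ is appended at the end. The system *halts* if the word is empty after some step. The finite or infinite sequence $a_0a_1\dots$ is the *transcript* of the computation. These systems simulate Turing machines with polynomial slowdown (Neary and Woods 2006).

A *tile* of length $\Delta$ is a $C^\infty$ profile $(P,Q)$ on $[0,\Delta]$ which equals the rest state near both ends. Given six tiles $T_0,T_1,T_\square,W_0,W_1,E$ of the same length, we encode a program and an input as follows.

- On $x\ge0$, starting from the origin, lay the tile $T_c$ for each successive symbol $c$ of $w$. Then repeat $T_\square$ forever.
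- On $x\le0$, starting from the origin, lay mirror images of tiles. For $n=0,1,\dots$, lay $W_c$ for each successive symbol $c$ of $\alpha_{n\bmod p}$, and then one tile $E$.

Denote the resulting data by $(P^{\rm in},Q^{\rm in})$.

### 3.2. *Simulation and undecidability*

The theorems are stated in the original variables of (1).

**Theorem 1.** *For every $k_1>0$ there is $M$ with the following property. If $D>0$ and (2) holds, there exist six tiles of a common length $\Delta$, and numbers $x_0\in(0,\Delta)$, $\zeta>0$ and $Q^*$, such that for every program and every input, and for all data and continuous currents with*

$$\|P(\cdot,0)-P^{\rm in}\|_{C^0(\mathbb R)}+\|Q(\cdot,0)-Q^{\rm in}\|_{C^1(\mathbb R)}+\sup|I|\le\zeta,$$

*the solution of (1) exists and is bounded for all $t\ge0$. Let $\Gamma_j$ be the ray $x=x_0+j\Delta-C_*t$, $t\ge0$. Then:*

(i) *if $a_j=0$, then $P>0$ everywhere on $\Gamma_j$;*

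(ii) *if $a_j=1$, then $P<-1$ on $\Gamma_j$ at some time*

$$t\le(j+1)\big(1+\max_n|\alpha_n|\big)\Delta/C_*,$$

*and the set of times at which $P\ge-1$ on $\Gamma_j$ has upper density at most $1/100$;*

(iii) *$\sup_{x,t}Q>Q^*$ if and only if the tag system halts.*

Thus the transcript is recorded in the pattern of surviving impulses. The exceptional times in (ii) come from the crossings of $\Gamma_j$ by the opposite train.

**Theorem 2.** *Fix parameters and tiles as in Theorem 1. There are a single program, and an algorithm assigning an input $w$ to each Turing machine, such that for every solution covered by Theorem 1 the following statements are equivalent:*

(a) *the machine halts when started on the blank tape;*

(b) *$\sup_{x,t}Q>Q^*$;*

(c) *at least one of the impulses which start on the equally spaced rays $\Gamma_5,\Gamma_{11},\Gamma_{17},\dots$ fails, that is, $P$ does not remain positive on its ray.*

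*In particular, no algorithm decides (b) or (c) from $w$.*

### 3.3. *Packets and their collision rule*

Each tile launches a *packet*. It consists of bursts of thin spikes followed by one wider spike, the *hammer*. Three bursts $\mathsf A,\mathsf B,\mathsf C$ carry information, and the *state* $\sigma$ of a packet is the set of those which have been lost. A packet with $\sigma=\emptyset$ is *fresh*. The *strength* of a packet is its fresh strength $s_0$ minus the weights of its lost bursts.

| Type | $s_0$ | Weight of $\mathsf A$ | Weight of $\mathsf B$ | Weight of $\mathsf C$ |
|---|---|---|---|---|
| tape packet $T$ | 4 | 1 | 2 | 3 |
| writer $W_0$ | 2 | 1 | 2 | 3 |
| writer $W_1$ | 3 | 1 | 2 | 3 |
| eraser $E$ | 4 | 4 | 2 | 3 |

The tiles $T_\square,W_0,W_1,E$ are fresh. The tiles $T_0$ and $T_1$ are tape packets in the states $\{\mathsf A\}$ and $\{\mathsf A,\mathsf B\}$, of strengths $3$ and $1$.

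**Collision rule.** Let a packet meet one whose strength before the collision is $s$.

1. If the packet is fresh and $s\ge1$, it loses $\mathsf A$.
2. If the packet is fresh and $s\ge2$, it also loses $\mathsf B$.
3. If $s=4$, it loses $\mathsf C$, unless $\mathsf C$ is already lost.

Nothing else changes. In particular, a packet which is not fresh has lost $\mathsf A$, and if it still has $\mathsf B$, it keeps $\mathsf B$ forever.

Number the packets outwards from the origin: $R_0,R_1,\dots$ start in $x<0$ and move right, while $L_0,L_1,\dots$ start in $x>0$ and move left. Let $\sigma_{ij}$ and $\sigma'_{ij}$ be the states of $R_i$ and $L_j$ just before they meet. The rule defines $\sigma_{i,j+1}$ and $\sigma'_{i+1,j}$ recursively from these two states.

**Proposition 1.** *For the encoding of Section 3.1 the collision rule has the following consequences. If $a_j=0$, then $L_j$ never loses $\mathsf B$. If $a_j=1$, then $L_j$ either lacks $\mathsf B$ initially or loses it to some $R_i$ with $i<j(1+\max_n|\alpha_n|)$. Two fresh packets meet if and only if the tag system halts.*

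### 3.4. *The mechanism*

We explain informally why (1) obeys this rule. The height $r=1+\eta\rho$ of a right-moving spike satisfies

$$(4/\eta)\rho_v\approx1-z-\rho^2 .$$

Its stable value $\rho=\sqrt{1-z}$ lies at distance $2\sqrt{1-z}$ from the threshold. An opposing hammer of width $4\eta\sqrt{1-\Theta}$ lowers $\rho$ by about $2\sqrt{1-\Theta}$. It therefore extinguishes the spike when $z>\Theta$.

The load at a crossing is the sum of the refractory traces of the two packets. A burst thus makes the hammer behind it more destructive, and the bursts behind it more vulnerable. The loss of $\mathsf A$ weakens its packet and at the same time protects $\mathsf B$. In this way a packet remembers whether the first damaging blow was weak or strong.

## 4. Discussion and conclusion

### 4.1. *Scope of the result*

The proof requires slow recovery, the window (2), and the absence of a term $P_{xx}$. We make no claim outside this regime and do not estimate $M$ numerically. The theorems concern the model and do not assert that real axons use this mechanism.

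As for Rule 110, an unending computation uses infinitely many tiles. By the finite speed of propagation and the time bound in Theorem 1, a fixed program needs only $O(n)$ tiles to produce the first $n$ symbols. The tolerance $\zeta$ does not depend on the program, the input or the duration of the computation.

### 4.2. *Conclusion*

The parabola $C^2=Dk_1/\varepsilon$, which separates the fast and slow waves, carries impulse trains with very rich behavior. The local kinetics is planar, the medium is uniform, and each collision follows a simple rule. Nevertheless, under (2), deciding whether a train is conducted without loss is at least as hard as the halting problem. An algorithmic criterion for normal propagation in this model must restrict the parameters or the class of stimuli.

## 5. Mathematical Appendix. Proof of Theorems

### 5.1. *Plan of the proof*

We first check the discrete dynamics and construct the tiles. We then prove by a continuity argument that the solution follows the collision rule for all time. A linear estimate determines the load from the spikes, and an estimate along characteristics determines the spikes from the load.

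The construction uses a small number $\gamma>0$, depending only on $k_1$. The constant $M$ is chosen after $\gamma$. Constants in $O(\cdot)$ depend only on $k_1$. The symbol $o(1)$ refers to $M\to\infty$ with $\gamma$ fixed, uniformly in all other parameters, packets, perturbations and points. In particular, every $o(1)$ can be absorbed in $O(\gamma^{3/2})$.

### 5.2. *Proof of Proposition 1*

Call a tape packet *erased* if it has lost $\mathsf C$; its strength is then at most $0$. We claim that before the packets of step $n$ pass, $L_0,\dots,L_{n-1}$ are erased, the following tape packets spell the current word, and all the others are fresh. This holds for $n=0$. Assume it for $n$, with a nonempty word.

A writer $W_c$ crosses the erased packets with no change on either side. Its strength is at most $3$, so it cannot alter a tape packet which is not fresh.

If $a_n=0$, the writer meets strength $3$ at $L_n$ and loses $\mathsf A$ and $\mathsf B$. Its strength becomes at most $0$, and it has no further effect.

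If $a_n=1$, the writer loses only $\mathsf A$ and retains strength $1+c$. It crosses the rest of the word unchanged and puts the first fresh tape packet into the state of $T_c$. In that collision it loses $\mathsf C$, and its strength becomes negative.

The eraser then crosses the erased packets, erases $L_n$, and is left with strength at most $0$. This proves the claim for $n+1$.

A symbol $a_j$ which is not part of the input is written before step $j$, which gives the bound on $i$. A packet in state $\{\mathsf A\}$ never loses $\mathsf B$. Finally, while the word is nonempty, each $R_i$ loses $\mathsf A$ before it reaches a fresh tape packet. If the word becomes empty, the next $R_i$ reaches one while still fresh. ∎

### 5.3. *Construction of the tiles*

Put

$$\Lambda=\frac1{100(1+4/k_1)},\qquad d=\tfrac12\ln(1/\gamma).$$

For each type of packet we define a piecewise constant density $m(U)$, $U\ge0$, together with its trace $Z$ and margin $\theta$:

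$$Z'+Z=m,\qquad Z(0)=0,\qquad \theta=(\Lambda-Z)/\gamma .$$

Starting from $U=0$, we lay the following half-open intervals in order. Where $m=Z$, both functions are constant.

| Interval | Density $m$ | It ends when |
|---|---|---|
| $\mathsf G$ | $2\Lambda$ | $\theta=5$ |
| $\mathsf C'$ | $2\Lambda$ | $\theta=7/2$ |
| $\mathsf C$ | $Z$ | (6) holds |
| $\mathsf A'$ | $2\Lambda$ | $\theta=2/3$ |
| $\mathsf A$ | $2\Lambda$ until $\theta=1/3$, then $Z$ | (6) holds |
| gap | $0$ | $\theta=3/2$ |
| $\mathsf B$ | $Z$ | (6) holds |

Afterwards $m=0$. The length of each burst $\mathsf X\in\{\mathsf A,\mathsf B,\mathsf C\}$ is fixed by

$$\int_{\mathsf X}e^{U}m(U)\,dU=\gamma^{1/2}\,\mathrm{weight}(\mathsf X). \tag{6}$$

The interval $\mathsf G$ is shorter than $\ln2$. The intervals $\mathsf C'$ and $\mathsf A'$, the gap and the first part of $\mathsf A$ have length $O(\gamma)$. Hence, for small $\gamma$, condition (6) can be met with bursts of length comparable to $\gamma^{1/2}$, and $m$ is supported in $[0,1]$. Put

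$$\Theta=\Lambda+Z(d)-\gamma s_0=\Lambda+O(\gamma^{1/2}).$$

For a state $\sigma$, obtain $m^+_\sigma$ from $m$ by setting it to zero on the lost bursts. Obtain $m^-_\sigma$ by also setting it to zero on $\mathsf A'$ if $\mathsf A$ is lost, and on $\mathsf C'$ if $\mathsf C$ is lost. We shall not need to know what happens to $\mathsf A'$ and $\mathsf C'$ after these losses. Let $Z^\pm_\sigma$ be the traces of $m^\pm_\sigma$.

**Lemma 1.** *For small $\gamma$ the following statements hold.*

(a) *$0\le Z^-_\sigma\le Z^+_\sigma\le Z\le\Lambda e^{1-U}$ and $\max Z=\Lambda-\gamma/3$. If $\sigma\ne\emptyset$, then $Z^+_\sigma\le\Lambda-2\gamma/3$.*

(b) *If the packet has strength $s$ in state $\sigma$, then $Z^\pm_\sigma(d)=\Theta-\Lambda+\gamma s+O(\gamma^{3/2})$.*

(c) *Suppose that meeting strength $s$ changes $\sigma$ into $\tilde\sigma$. Then*

$$Z^+_\sigma\le\Lambda-\gamma\big(s+\tfrac13\big)\quad\text{where } m^-_{\tilde\sigma}>0\text{, and at }U=d,$$

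$$Z^-_\sigma\ge\Lambda-\gamma\big(s-\tfrac13\big)\quad\text{on the bursts in }\tilde\sigma\setminus\sigma .$$

*Proof.* The first assertions of (a) follow from the table. If $\sigma\neq\emptyset$, then $\mathsf A$ is lost, so $Z^+_\sigma$ decreases on $\mathsf A$ and on the gap. Everywhere else $\theta\ge2/3$.

By (6), removing a burst lowers the trace at $d$ by $\gamma$ times its weight. Removing $\mathsf A'$ or $\mathsf C'$ lowers it by $O(\gamma e^{-d})=O(\gamma^{3/2})$. This proves (b).

For the first inequality in (c), recall that $s$ is an integer not exceeding $4$.

- On $\mathsf G$ and at $d$ we have $\theta\ge5$.
- If $\mathsf C\notin\tilde\sigma$, then $s\le3$, and $\theta\ge7/2$ on $\mathsf C'\cup\mathsf C$.
- If $\mathsf A\notin\tilde\sigma$, then $s\le0$, and $\theta\ge1/3$ on $\mathsf A'\cup\mathsf A$.
- If $\mathsf B\notin\tilde\sigma$ and $\sigma=\emptyset$, then $s\le1$, and $\theta=3/2$ on $\mathsf B$.
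- If $\sigma\ne\emptyset$, then (6) for $\mathsf A$ gives $Z-Z^+_\sigma\ge\gamma^{1/2}/e\ge5\gamma$ on $\mathsf B$.

On a newly lost burst $Z^-_\sigma=Z$, since nothing in front of it has been removed in state $\sigma$. For $\mathsf A,\mathsf B,\mathsf C$ respectively, $\theta\le 2/3,\ 3/2,\ 7/2$ and $s\ge1,\ 2,\ 4$. This gives the second inequality. ∎

We now turn densities into spikes. Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[\eta,1-\eta]$. The *spike* on an interval $[u',u'']$ is the function

$$(1+\eta)\,\chi\big((u-u')/(u''-u')\big).$$

Its *core* is the part of the interval which corresponds to $[\eta,1-\eta]$.

For a packet in state $\sigma$, put a thin spike on $[n,n+\lambda m(\nu n)]$ for every integer $n\ge0$ with $m^+_\sigma(\nu n)>0$. Its width is at most $\eta^2/50$, and we call $\nu n$ its *position*. Put the hammer, whose position is $d$, on

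$$\big[\,d/\nu,\ d/\nu+4\eta\sqrt{1-\Theta}\,\big].$$

Let $X$ be the sum of these spikes, and solve $\tilde f'+\nu\tilde f=X$, $\tilde f(0)=0$. The thin spikes contribute a Riemann sum to $\nu\tilde f/\lambda$, and the hammer contributes $O(\nu/\eta)=o(1)$. Thus $\nu\tilde f(u)/\lambda=Z^+_\sigma(\nu u)+o(1)$.

Set $f(u)=\vartheta(3d-\nu u)\tilde f(u)$, where $\vartheta$ is a fixed smooth function equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\ell=\lceil3d/\nu\rceil$ and $\Pi=\nu\ell$. Since $e^{-3d}=\gamma^{3/2}$, Lemma 1(a) gives, on $[0,\ell]$,

$$f'+\nu f=X+O(\gamma^{3/2}\lambda),\qquad \nu f/\lambda=Z^+_\sigma(\nu u)+O(\gamma^{3/2}). \tag{7}$$

The tile is the profile $(\phi,\phi_t)=(f,f')$ on $[0,\ell]$, expressed in the original variables.

Let $\phi^R$ equal $f(u-i\ell)$ on $[i\ell,(i+1)\ell]$, with the function $f$ of $R_i$, and let it vanish for $u<0$. Let $X^R$ be the corresponding sum of spikes and $\Omega_R$ the union of their intervals. Define $\phi^L,X^L,\Omega_L$ in the same way from the packets $L_j$. The encoded data are exactly the Cauchy data of $\phi^R(u)+\phi^L(v)$.

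We choose $\zeta$ so that $|I|/b^3\le\eta^3$ and the perturbation of $(\phi,\phi_t)$ at $t=0$ has norm at most $\eta^3$ in $C^1\times C^0$.

### 5.4. *The linear equation*

Equation (4) can be written as

$$\mathcal L\phi:=\phi_{tt}-\phi_{xx}+\phi_t+\nu\phi=N(y)+I/b^3,\qquad N(y)=y^2(2-y)+\eta^2y .$$

The fundamental solution of the telegraph operator $\mathcal L$ is supported in the cone $|x|\le t$, where it equals

$$K(t,x)=\tfrac12e^{-t/2}I_0(\omega\varsigma),\qquad \omega=\sqrt{1/4-\nu},\quad \varsigma=\sqrt{t^2-x^2}.$$

Here $I_0$, and $I_1$ below, are modified Bessel functions. We have $K\ge0$ and

$$\int K\,dx=e^{-t/2}\,\frac{\sinh\omega t}{\omega},\qquad \nu\iint K\,dx\,dt=1. \tag{8}$$

**Lemma 2.** *Let $\Phi=\exp\big(-\nu t/2-x^2/(8+8t)\big)$. Inside the cone, uniformly for small $\nu$,*

$$K=O\big((1+t)^{-1/2}\Phi\big),\qquad |\nabla K|=O\big((1+t)^{-1}\Phi\big).$$

*Proof.* Since $\varsigma\le t-x^2/(2t)$ and $2/5\le\omega\le1/2-\nu$, we have

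$$e^{\omega\varsigma-t/2}\le\Phi_1:=e^{-\nu t-x^2/(5t)}.$$

Differentiation gives

$$K_x=-\tfrac12e^{-t/2}\,\frac{\omega x}{\varsigma}I_1(\omega\varsigma),\qquad K_t=\tfrac12e^{-t/2}\Big(\frac{\omega t}{\varsigma}I_1(\omega\varsigma)-\tfrac12I_0(\omega\varsigma)\Big).$$

The functions $I_0(\xi)$ and $I_1(\xi)/\xi$ are at most $e^\xi$, so $K+|\nabla K|=O((1+t)\Phi_1)$. This suffices if $t\le1$ or $|x|\ge t/2$.

In the remaining region use $I_0(\xi),I_1(\xi)=e^\xi(2\pi\xi)^{-1/2}(1+O(1/\xi))$. Then $K$, $|K_x|$ and $|K_t|$ are $O(t^{-1/2}\Phi_1)$ times $1$, $|x|/t$ and $\nu+x^2/t^2+1/t$, respectively. The quotient $\Phi_1/\Phi$ absorbs powers of $\nu t$ and $x^2/t$. ∎

We need two consequences. First, summation over the unit squares of any translate of the integer $(u,v)$-lattice gives

$$\sum\sup|\nabla K|=O(\nu^{-1/2}),\qquad \sum\operatorname{osc}K=O(\nu^{-1/2}). \tag{9}$$

The suprema are taken inside the cone. The squares which meet its boundary contribute $O(1)$ to the second sum, because $K$ decays exponentially along the boundary.

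Second, the solution of $\mathcal L\psi^0=0$ with data $(\psi_0,\psi_1)$ satisfies

$$\psi^0=K*(\psi_0+\psi_1)+K_t*\psi_0,$$

$$\psi^0_x=K_x*(\psi_0+\psi_1)+K_t*\psi_0',\qquad \psi^0_t=K_t*\psi_1+K_x*\psi_0'-\nu K*\psi_0 .$$

Here convolution is in $x$, and the derivatives of $K$ include point masses of size $e^{-t/2}/2$ at $x=\pm t$. By Lemma 2 all these kernels have total variation $O(1)$. Hence the free evolution $\psi^0$ of our initial perturbation is $O(\eta^3)$, together with its first derivatives, for all $t\ge0$.

### 5.5. *The spikes determine the load*

The hammers of $R_i$ and $L_j$ begin at $u_i=i\ell+d/\nu$ and $v_j=j\ell+d/\nu$. Define the *state of $R_i$ at $v$* to be $\sigma=\sigma_{ij}$ for $v_{j-1}<v\le v_j$, where $v_{-1}=-\infty$. A spike of $R_i$ is called *alive at $v$* if it is the hammer or if $m^-_\sigma>0$ at its position. It is called *dead at $v$* if its position lies in a burst belonging to $\sigma$. The same terms apply to $L_j$, with $u$ and $v$ exchanged. These definitions refer only to the collision rule.

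Put $\beta=\eta^{1/3}$ and $\tau=(\eta\nu)^{-1/2}$. By (3), $\eta\tau\to\infty$ and $\nu\tau\to0$.

**Proposition 2.** *The solution exists for all $t\ge0$ and satisfies the following bounds, together with their mirror images for $l$:*

(H1) *$|z|\le1$ everywhere, and $|r|\le\eta$ for $u\notin\Omega_R$;*

(H2) *$-\beta\le r\le1+\beta$ everywhere;*

(H3) *$|r-1|\le2\eta$ if $u$ lies in the core of a spike alive at $v$;*

(H4) *$|r|\le\beta$ if $u$ lies in the core of a spike dead at $v-\tau$.*

By (7), $r=X^R+O(\eta^2)$ and $l=X^L+O(\eta^2)$ at $t=0$, and (H1)–(H4) hold there. In Lemmas 3 and 4 we assume them for $0\le t\le t_1$ and prove stronger bounds on the same time interval.

Write $U=\nu u$, $V=\nu v$. For $U=i\Pi+U_1$ and $V=j\Pi+V_1$ with $U_1,V_1\in[0,\Pi)$, put

$$\mu^\pm(U,V)=m^\pm_\sigma(U_1)+m^\pm_{\sigma'}(V_1).$$

The first term refers to $R_i$ in its state $\sigma$ at $v$, and the second to $L_j$ in its state $\sigma'$ at $u$. A term with a negative packet index is zero. Let $\mu^0$ be defined like $\mu^+$, but with the initial states. Set

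$$z^\pm(U,V)=\int_0^\infty e^{-S}\mu^\pm(U-S,V-S)\,dS,$$

and define $z^0$ from $\mu^0$ in the same way.

Call *breaks* the endpoints of the intervals of each packet, the switching point inside $\mathsf A$, and the point $d$, all shifted by the appropriate multiple of $\Pi$. There are ten breaks per packet. The functions $\mu^\pm,\mu^0$ are bounded and are constant on the rectangles between break lines. Moreover, for $0<c<1$,

$$\int_0^\infty e^{-S}\,\mathbf 1\{U-S\text{ or }V-S\text{ is within }c\text{ of a break}\}\,dS=O(c). \tag{10}$$

In particular $z^\pm$ are Lipschitz with constant $O(1)$.

By Lemma 1(a), the packets preceding $R_i$ and $L_j$ contribute $O(e^{-\Pi})=O(\gamma^{3/2})$ to $z^\pm$ and $z^0$. Therefore

$$0\le z^-\le z^+\le Z(U_1)+Z(V_1)+O(\gamma^{3/2}), \tag{11}$$

where each trace belongs to its own packet. We also have

$$z^\pm=Z^\pm_{\sigma_{ij}}(U_1)+Z^\pm_{\sigma'_{ij}}(V_1)+O(\gamma^{3/2})\qquad\text{if } i,j\ge0\text{ and }U_1,V_1\in[0,d]. \tag{12}$$

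Indeed, $R_i$ contributes only for $S\le U_1\le d$. Then $V-S\in[j\Pi-d,\,j\Pi+d]$, where its state is $\sigma_{ij}$. The same argument applies to $L_j$.

**Lemma 3.** *For $0\le t\le t_1$ we have $r=o(\eta)$ if $u\notin\Omega_R$, and $l=o(\eta)$ if $v\notin\Omega_L$. Moreover,*

$$z^--O(\gamma^{3/2})\le z\le z^++O(\gamma^{3/2}). \tag{13}$$

*In particular, $|z|\le1/50$.*

*Proof.* Write $\phi=\phi^R(u)+\phi^L(v)+\psi^0+\psi$. Then $\psi$ has zero initial data and, by (7),

$$\mathcal L\psi=\mathcal E,\qquad \mathcal E=N(y)-X^R(u)-X^L(v)+O(\gamma^{3/2}\lambda).$$

Extend $\mathcal E$ by zero outside $0\le t\le t_1$.

*Step 1: the solution between the spikes.* By (H1) and (H2), $\mathcal E=O(1)$. If $u\notin\Omega_R$ and $v\notin\Omega_L$, then $y=O(\eta)$ and $\mathcal E=O(\eta^2)$. If $v\notin\Omega_L$ and $u$ lies in the core of a hammer, then $y=1+O(\eta)$ by (H3), so $\mathcal E=O(\eta)$. The mirror statement also holds.

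In any unit interval, hammer cores occupy length $O(\eta)$, and the rest of $\Omega_R$ or $\Omega_L$ occupies length $O(\eta^2)$. Two hammers cross in an area $O(\eta^2)$. Consequently the integral of $|\mathcal E|$ is $O(\eta^2)$ over every unit square, and also over every unit segment of a line $v=\mathrm{const}\notin\Omega_L$.

Regard $K$ as a function of $(u,v)$. Duhamel's formula reads

$$\psi=\tfrac12\iint K(u-u',v-v')\,\mathcal E(u',v')\,du'dv',$$

and hence

$$\psi_v=\tfrac14\int_{u'<u}e^{-(u-u')/4}\,\mathcal E(u',v)\,du'+\tfrac12\iint_{u'<u,\ v'<v}K_v\,\mathcal E\,du'dv' .$$

For $v\notin\Omega_L$ the first term is $O(\eta^2)$, and by (9) the second is $O(\eta^2\nu^{-1/2})$. For such $v$ we also have $(\phi^L)'=O(\eta^2)$ by (7). Thus, by (3),

$$l=O(\eta^2\nu^{-1/2})=o(\eta)\qquad(v\notin\Omega_L).$$

The same bound holds for $r$ when $u\notin\Omega_R$. It follows that $N(y)=o(\lambda)$ when $u\notin\Omega_R$ and $v\notin\Omega_L$.

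*Step 2: averages over squares.* Consider a square $\Sigma$ of the integer $(u,v)$-lattice, contained in $0\le t\le t_1$ and at distance greater than $\tau$ from all break lines. It meets no hammer and contains at most one thin spike of each family. The crossing of these spikes and their parts outside the cores have area $o(\lambda)$.

On the remainder of a core, (H2) gives $-o(1)\le N(y)\le1+o(1)$. If the spike is alive, then $N(y)=1+o(1)$ by (H3). If it is dead, then $N(y)=o(1)$ by (H4). Since the width of a spike is $\lambda$ times its density,

$$\mu^--\mu^0-O(\gamma^{3/2})\le\frac1\lambda\iint_\Sigma\mathcal E\,du\,dv\le\mu^+-\mu^0+O(\gamma^{3/2}), \tag{14}$$

where $\mu^\pm,\mu^0$ are their constant values on $\Sigma$. The inequalities also hold for squares in $t<0$, since there $\mathcal E=0$ and $\mu^-\le\mu^+=\mu^0$.

*Step 3: the load.* Fix $(t,x)$ and let $\pi$ be the probability measure $\nu K(t-t',x-x')\,dt'dx'$. Then $\nu\psi/\lambda=\lambda^{-1}\int\mathcal E\,d\pi$.

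Put $S=\nu(t-t')$ and $Y=\nu(x-x')$, so that the source point has slow coordinates $(U-S+Y,\ V-S-Y)$. By (8), the density of $S$ converges in $L^1$ to $e^{-S}$. By Lemma 2, $\int Y^2d\pi=O(\nu)$, so $|Y|\le\nu^{1/4}$ outside a set of $\pi$-measure $o(1)$.

Apply (10) with $c=2\nu\tau+\nu^{1/4}$. It shows that the squares within distance $\tau$ of a break line have $\pi$-measure $o(1)$, and that

$$\int\mu^\pm d\pi=z^\pm+o(1),\qquad \int\mu^0d\pi=z^0+o(1).$$

The squares cut by $t'=0$ or $t'=t_1$ have $\pi$-measure $O(\nu)$ by (8).

By Step 1 and (9), replacing the density of $\pi$ by its mean on each square changes $\lambda^{-1}\int\mathcal E\,d\pi$ by $O(\nu^{1/2})$. After this replacement the exceptional squares contribute $o(1)$, and (14) applies to all the others. Hence

$$z^--z^0-O(\gamma^{3/2})\le\nu\psi/\lambda\le z^+-z^0+O(\gamma^{3/2}).$$

By (7), $\nu(\phi^R+\phi^L+\psi^0)/\lambda=z^0+O(\gamma^{3/2})$. This proves (13). The last assertion follows from (11) and $2\Lambda<1/50$. ∎

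### 5.6. *The load determines the spikes*

**Lemma 4.** *For $0\le t\le t_1$ the following bounds and their mirror images hold:*

(a) *$-\beta/2\le r\le1+\beta/2$ everywhere;*

(b) *$|r-1|\le7\eta/4$ on the core of a spike alive at $v$;*

(c) *$|r|\le\beta/2$ on the core of a spike dead at $v-\tau/2$.*

*Proof.* Fix $u$ and follow $r$ as $v$ increases. All the arguments run forward in $v$ and are stopped at $t=t_1$.

*Step 1: rough bounds.* By Lemma 3, $F=g(r)+O(\eta)$ for $v\notin\Omega_L$. The set $\Omega_L$ occupies length $O(\eta)$ in any unit interval, and $F$ is bounded. By Gronwall's inequality, on any unit interval $r$ differs by $O(\eta)$ from the solution of $4r'=g(r)$ with the same initial value.

We have $g(r)=-r(1+o(1))$ for $|r|\le\beta$, and $g(r)\le-\beta^2/17$ for $1+\beta/4\le r\le1+\beta/3$. Thus the flow of $4r'=g(r)$ preserves each of the intervals

$$[-\beta/3,\ 1+\beta/3],\qquad[-\beta/3,\ \beta/3],$$

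and its time-one map moves their endpoints inwards by at least a constant times $\beta^2$. Since $\beta^2/\eta\to\infty$, a value of $r$ in one of these intervals returns to it after each unit of $v$, and stays within $O(\eta)$ of it in between.

This proves (a). It also shows that once $|r|\le\beta/3$, we have $|r|\le\beta/2$ from then on.

*Step 2: between hammers.* Now let $u$ lie in the core of a spike of $R_i$, and put $\rho=(r-1)/\eta$. Initially $\rho=1+O(\eta)$. For $|\rho|\le5$ and $v\notin\Omega_L$, Lemma 3 gives $y=1+\eta(\rho+o(1))$, so

$$(4/\eta)\,\rho_v=1-z-\rho^2+o(1). \tag{15}$$

For $|\rho|\le5$ and any $v$, (H2) gives $|F|\le3$. The thin spikes met in a unit interval of $v$ therefore change $\rho$ by at most $3\eta/100$.

Since $|z|\le1/50$, equation (15) gives $\rho_v\ge\eta/10$ for $\rho\in[1/2,3/4]$ and $\rho_v\le-\eta/10$ for $\rho\in[5/4,3/2]$. Away from hammers, $\rho$ thus has a net increase over every unit interval spent in the first range, and a net decrease over every unit interval spent in the second. Its variation over a unit interval is $O(\eta)$. Hence, starting in $[3/4,5/4]$, it remains in $[1/2,3/2]$ until the next hammer.

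*Step 3: crossing a hammer.* Suppose that the spike is alive at $v_j$. Assume inductively that $\rho\in[3/4,5/4]$ at $v_{j-1}+\tau$, or initially if $j=0$. The window $J=[v_j-\tau,v_j+\tau]$ contains no left-moving spike except the hammer of $L_j$. By Step 2, $\rho\in[1/2,3/2]$ on the first half of $J$.

Let $s$ be the strength of $L_j$ in state $\sigma'_{ij}$, let $\Theta$ be the constant of its type, and put $h=\sqrt{1-\Theta}$. The hammer has width $4\eta h$, so the bound $|F|\le3$ keeps $|\rho|\le5$ during the crossing. On its core $l=1+O(\eta)$, whence $y=2+O(\eta)$ and $F=-2+O(\eta)$. Thus, up to $o(1)$, the function $\rho$ decreases linearly across the hammer, and its total change is

$$-2h+o(1). \tag{16}$$

Let $U_1$ be the position of our spike and write $\sigma=\sigma_{ij}$. Combine (12), (13), Lemma 1(b) and the Lipschitz continuity of $z^\pm$. Since $\nu\tau\to0$, throughout $J$ we obtain

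$$Z^-_\sigma(U_1)-\Lambda+\gamma s-O(\gamma^{3/2})\le z-\Theta\le Z^+_\sigma(U_1)-\Lambda+\gamma s+O(\gamma^{3/2}).$$

For small $\gamma$, Lemma 1(c) now gives $z\le\Theta-\gamma/4$ on $J$ if the spike is alive after $v_j$, and $z\ge\Theta+\gamma/4$ on $J$ if it is dead after $v_j$. If it is neither, nothing more is claimed about it.

*Step 4: survival.* Suppose the spike is alive after $v_j$, and put $h_+=\sqrt{h^2+\gamma/5}$. On $J$, outside the hammer, (15) gives

$$h_+^2-\rho^2\le(4/\eta)\,\rho_v\le 11/10-\rho^2 .$$

Since $\eta\tau\to\infty$, comparison gives $\rho(v_j)\ge h_+-o(1)$. By (16), just after the hammer we have $-h\le\rho\le0$.

The solution of $(4/\eta)\rho'=h_+^2-\rho^2$ which starts at $-h>-h_+$ increases to $h_+$. Hence $-1\le\rho\le5/4$ on the rest of $J$, and $\rho(v_j+\tau)\in[3/4,5/4]$. This closes the induction and proves (b).

*Step 5: extinction.* Suppose the spike is dead after $v_j$, and put $h_-=\sqrt{h^2-\gamma/5}$. On $J$, outside the hammer and while $|\rho|\le5$, we have $(4/\eta)\rho_v\le h_-^2-\rho^2$. Thus $\rho(v_j)\le h_-+o(1)$, and by (16), $\rho\le-h$ just after the hammer. Then $(4/\eta)\rho_v\le-\gamma/5$ until $\rho$ reaches $-3$.

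For $\beta/3\le r\le1-3\eta$ we have $y=r+o(\eta)$ and $(1-y)^2\ge8\eta^2$. Also $-\eta^2z+I/b^3\le0$ on $J$. Therefore

$$4r_v\le g(y)\le-\tfrac12\,r(1-r)^2 .$$

It follows that $r$ reaches $\beta/3$ within distance $O(1/(\gamma\eta))$ of $v_j$. For large $M$ this distance is less than $\tau/2$. Step 1 now gives (c). ∎

*Proof of Proposition 2.* Suppose that (H1)–(H4) hold up to $t_1$. They bound $\phi,r,l$ independently of $t_1$, so the solution extends by a time independent of $t_1$. On this extension $z$ is uniformly Lipschitz in $t$, and $r,l$ are uniformly Lipschitz along their own characteristics.

Lemmas 3 and 4 improve each bound by a fixed margin. A spike alive at $v$ was alive at all earlier values of $v$, and Lemma 4(c) takes effect a distance $\tau/2$ before (H4) is required. Hence (H1)–(H4) persist for an additional time independent of $t_1$. Starting from $t_1=0$, we obtain them for all $t\ge0$. ∎

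### 5.7. *End of proofs*

*Proof of Theorem 1.* Choose $x_0$ to correspond to the center of a spike in the burst $\mathsf B$ of a fresh tape packet. Each $\Gamma_j$ is then a line $v=\mathrm{const}$. Note that $P=b(y-2/3)$ and that $P_0\to-2/\sqrt3<-1$ as $M\to\infty$.

If $a_j=0$, the spike on $\Gamma_j$ is always alive by Proposition 1. Proposition 2 gives $y\ge1-O(\beta)$ there, which proves (i).

If $a_j=1$, the spike is either absent or dead for $u>u_i$, where $i+1\le j(1+\max_n|\alpha_n|)$. By (H1) and (H4), $y=O(\beta)$, and so $P<-1$, at all points of $\Gamma_j$ with $u\notin\Omega_R$, provided $u>u_i+\tau$ in the second case. There is such a point at $t=0$ in the first case, and one with $u<(i+1)\ell$ in the second. Since $v<(j+1)\ell$ and $t=(u+v)/2$, the time bound follows. The set $\Omega_R$ has upper density $O(\eta)$, which completes (ii).

Let $Q^*$ correspond to the load $z^*=2\Lambda-5\gamma/6$. Outside the squares on which (12) applies, (11) and (13) give $z\le\Lambda+O(\gamma^{1/2})$. On the square where $R_i$ meets $L_j$, Lemma 1(a), (12) and (13) give

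$$\max z=2\Lambda-2\gamma/3+O(\gamma^{3/2})$$

if both packets are fresh, and $\max z\le2\Lambda-\gamma+O(\gamma^{3/2})$ otherwise. Thus $\sup z>z^*$ exactly when two fresh packets meet, and (iii) follows from Proposition 1. ∎

*Proof of Theorem 2.* We use the following theorem of Conway (1987). Given a finite list of positive rationals, replace a positive integer $n$ by $cn$, where $c$ is the first member of the list for which $cn$ is an integer, and stop if there is none. There are a fixed list and an algorithm assigning a starting value $n$ to each Turing machine, such that the iteration stops exactly when the machine halts on the blank tape.

We translate this iteration into a tag system, following the idea of De Mol (2008) and Endrullis and Hendriks (2014). Let $q$ be a common denominator of the list. The multiplier depends only on the residue $i=n\bmod q$. Denote it by $c_i$, and call $i$ *terminal* if there is none. The numbers $c_ii$ and $c_iq$ are nonnegative integers.

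Take the six letters $\mathtt h,\mathtt x,\mathtt H,\mathtt X,\mathtt o,\mathtt s$. At each step delete the first letter and append a word which depends on that letter and on the *phase*, the step number modulo $q$:

- $\mathtt h$ appends $\mathtt H\mathtt o^{q-1}$;
- $\mathtt x$ appends $\mathtt X\mathtt o^{q-1}$ at phase $0$;
- at phase $i+1$ with $i$ nonterminal, $\mathtt H$ appends $\mathtt o^{q-1-i}\mathtt h\mathtt x^{c_ii}$ and $\mathtt X$ appends $\mathtt x^{c_iq}$;
- at phase $i+1$ with $i$ terminal, $\mathtt H$ appends $\mathtt s$.

In all other cases nothing is appended.

Start from $\mathtt h\mathtt x^n$ at phase $0$. After $n+1$ steps the word is

$$\mathtt H\mathtt o^{q-1}\big(\mathtt X\mathtt o^{q-1}\big)^{\lfloor n/q\rfloor},$$

and all its capital letters are read at phase $i+1$. If $i$ is nonterminal, it becomes $\mathtt o^{q-1-i}\mathtt h\mathtt x^{c_in}$ at phase $i+1$, and then $\mathtt h\mathtt x^{c_in}$ at phase $0$. If $i$ is terminal, it becomes $\mathtt s$ and then the empty word.

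Number the letters $k=0,\dots,5$ in the order listed and encode letter $k$ by $0^k10^{5-k}$. For $0\le e<q$, let $\alpha_{6e+k}$ be the code of the word appended by letter $k$ at phase $e$. Let $w$ be the code of $\mathtt h\mathtt x^n$. Six steps of this cyclic tag system reproduce one rewriting step.

If the machine halts, the tag system halts and its transcript has $a_j=1$ for some $j\equiv5\pmod 6$, coming from the letter $\mathtt s$. Otherwise the transcript is infinite and $a_j=0$ for all such $j$. In both cases the tiles with these indices are $T_0$ or $T_\square$, so each of the rays in (c) starts with an impulse. The equivalence of (a), (b) and (c) now follows from Theorem 1. ∎
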